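# Bandits with Temporally-Partitioned Rewards: How Much Does Partial Feedback Count?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with temporally-partitioned rewards, a pull pays out over many rounds. The reward is *$\alpha$-smooth* if it is a sum of $\alpha$ independent blocks with the same range. Algorithms that observe these blocks are known to beat delayed-feedback algorithms, but they enjoy two advantages at once: they see the blocks, and they use the knowledge that the blocks are independent. We give this knowledge to both learners and ask what seeing the blocks is worth. If the best mean is a fraction $p$ of the maximum reward, we prove that the largest possible ratio between the two optimal logarithmic regrets is
$$(1+o(1))\sqrt{\frac{2p}{1-p}\cdot\frac{\alpha}{\ln\alpha}}\qquad(\alpha\to\infty).$$
We also determine the order of this ratio for all $\alpha$ and $p$, its value on each arm up to a logarithmic factor, and the cost of every intermediate reporting frequency. The main step is an inequality of independent interest. Any sum of $\alpha$ independent $[0,1]$-valued variables can be imitated by another such sum with a prescribed larger mean, at a Kullback–Leibler cost that exceeds Hoeffding's exponent by at most $\ln\alpha+O_p(1)$.

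## 1 Introduction

Many decisions produce a reward that accumulates over time. Romano et al. [2022] model this with the multi-armed bandit with temporally-partitioned rewards (TP-MAB), in which the learner watches the reward of each pull arrive piece by piece. For $\alpha$-smooth rewards, their algorithm `TP-UCB-FR` improves the leading term of the regret bound of `Delayed-UCB1` [Joulani et al., 2013] by a factor $\alpha$.

This comparison does not isolate the value of the partial observations. A sum of $\alpha$ independent blocks concentrates whether or not anyone observes the blocks, and `Delayed-UCB1` does not use this fact. We therefore study the following question.

> Two optimal learners both know that the rewards are $\alpha$-smooth. One observes the partial rewards, and the other only their total. How different can their regrets be?

One might expect no difference at order $\ln T$. A bounded delay costs only an additive constant, and the sample mean depends only on the totals. Alternatively, one might expect a factor $\alpha$, since the first learner receives $\alpha$ times as many independent observations. The answer is of order $\sqrt{\alpha/\ln\alpha}$.

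**Motivating applications.** A platform may log engagement after every song or once per playlist. A clinical study may record a score at every visit or only the overall score. Finer records cost money and privacy, so it is useful to know how much regret they can save, and on which instances.

**Original Contributions.** Scale the blocks to $[0,1]$, and let the optimal mean be $\alpha p$.

- We show that the lower-bound expression of Romano et al., which depends only on the means, describes the learner who does *not* see the partial rewards. This holds on every instance, up to an additive $\ln\alpha+O_p(1)$ in its denominators (Theorem 2). We complement this with a second-order lower estimate (Theorem 3).
- We find the largest gain from partial feedback with its sharp constant, and its order for every $\alpha$ and $p$ (Theorem 4).
- We show that the gain on an arm with gap $\Delta$ and variance $\sigma^2$ is $1+\min\{\Delta^2,\alpha\}/(\sigma^2+\Delta)$, up to a logarithmic factor (Theorem 5).
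- We show that reporting once every $b$ blocks costs a worst-case factor of order $\sqrt{b/\ln(1+b)}$, whatever $\alpha$ is (Theorem 6).

**Related Works.** The closest work is Romano et al. [2022], extended to blocks of unequal ranges by van den Broek et al. [2023]. Neither compares with an optimal learner that knows the structure and sees only totals. Esposito et al. [2023] and Zhang et al. [2026] measure how intermediate observations reduce the cost of waiting. The effect studied here is different, since it would persist with no delay at all. Du et al. [2025] find that observing more partial sums of an episode does not significantly improve worst-case regret in reinforcement learning with sub-Gaussian noise. Theorem 6 shows a polynomial effect on instance-optimal regret in our model.

Expressing optimal regret through a minimal divergence is classical [Burnetas and Katehakis, 1996; Honda and Takemura, 2010; Cappé et al., 2013]. Ram and Ramdas [2026] attain the corresponding testing rates for weakly compact classes. The divergence for observed blocks appears in work on semi-bandits [Combes et al., 2015; Perrault et al., 2024]. We use this theory as a tool and claim no novelty for Theorem 1. What is new, as far as we know, is the evaluation of the minimal divergence over the non-convex class of *convolutions*, and its comparison with the divergence for observed blocks.

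The proof of Theorem 3 combines exponential tilting with anti-concentration, as in Talagrand's [1995] refinement of Hoeffding's [1963] inequality. Its logarithmic term has an analogue for Gaussian arms with unknown variance [Burnetas and Katehakis, 1996]. Nishiyama and Sason [2020] bound the divergence between arbitrary laws through their means and variances, without any convolution structure.

## 2 Problem Formulation

There are $K$ arms. A pull at round $t$ yields per-round rewards $X_1,\dots,X_{\tau_{\max}}$ at rounds $t,\dots,t+\tau_{\max}-1$, with known ranges $X_j\in[0,\overline X_j]$. Different pulls are independent, and pulls of the same arm are identically distributed.

The $\tau_{\max}$ rounds are divided into $\alpha$ consecutive *blocks* of equal length, and $Z_k$ is the reward collected in block $k$. We assume $\alpha$-smoothness: $Z_1,\dots,Z_\alpha$ are independent and have the same range. We take this range to be common to all arms and rescale it to $[0,1]$, so the $\overline X_j$ sum to one in each block.

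We identify an arm with its block laws $\nu=(\nu_1,\dots,\nu_\alpha)$, which are arbitrary and unknown. Its cumulative reward $R=\sum_kZ_k$ has mean $\mu(\nu)$. Let $\mu^*$ be the largest mean, $\Delta_i$ the gap of arm $i$, and $N_i(T)$ its number of pulls. The pseudo-regret of a policy $\mathfrak U$ is $\mathcal R_T(\mathfrak U)=\sum_i\Delta_i\,\mathbb E N_i(T)$. A policy is *uniformly efficient* if $\mathcal R_T=o(T^a)$ for every $a>0$ on every $\alpha$-smooth instance.

**Definition 1 (Feedback period).** Let $b$ divide $\alpha$, and split the blocks into consecutive groups of $b$. With *period $b$*, the learner observes the sum of each group when that group ends. We write $Y\in[0,b]^{\alpha/b}$ for the vector of these sums. The case $b=\alpha$ is *delayed feedback*. The case $b=1$ is *partial feedback*, and there we also let the learner observe every per-round reward.

Call $\nu'$ an *alternative* if $\mu(\nu')\ge\mu^*$. For a suboptimal arm $\nu$, define
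$$I_b(\nu):=\inf_{\nu'\text{ alternative}}\mathrm{KL}\big(\mathrm{Law}_\nu(Y),\mathrm{Law}_{\nu'}(Y)\big).$$
We abbreviate the two extreme cases as
$$I:=I_1=\inf_{\nu'}\sum_k\mathrm{KL}(\nu_k,\nu_k'),\qquad J:=I_\alpha=\inf_{\nu'}\mathrm{KL}(\nu_1*\dots*\nu_\alpha,\ \nu'_1*\dots*\nu'_\alpha).$$
Data processing gives $J\le I_b\le I$. These quantities determine the optimal regret. All proofs are in the appendices.

**Theorem 1.** *With period $b$, every uniformly efficient policy satisfies, on every instance with $\mu^*<\alpha$,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\mathfrak U)}{\ln T}\ \ge\ \mathcal C_b:=\sum_{i:\Delta_i>0}\frac{\Delta_i}{I_b(\nu^i)}.$$
*There is a uniformly efficient policy with $\mathcal R_T/\ln T\to\mathcal C_b$ on all these instances.*

The *gain* from partial feedback is $\mathcal C_\alpha/\mathcal C_1$. It is a weighted average of the ratios $I/J$ of the suboptimal arms, so it suffices to study one arm. From now on, $\nu$ has mean $\mu<\mu^*<\alpha$, gap $\Delta=\mu^*-\mu$ and variance $\sigma^2=\mathrm{Var}(R)$. We write
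$$p=\frac{\mu^*}{\alpha},\qquad q=1-p,\qquad v=\alpha pq,\qquad B=\alpha\,\mathrm{kl}\Big(\frac\mu\alpha,p\Big),\qquad x=\frac{\Delta^2}{\sigma^2+\Delta},$$
where $\mathrm{kl}$ is the Bernoulli divergence. The largest gain over all instances with optimal mean $\alpha p$ is
$$G_\alpha(p):=\sup_{\nu:\ \mu(\nu)<\alpha p}\frac{I(\nu)}{J(\nu)}.$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. A subscript $p$ allows dependence on $p$.

## 3 $\alpha$-Smoothness under Delayed Feedback

In our notation, the lower-bound coefficient of Romano et al. [2022, Theorem 2] is $\sum_i\Delta_i/B_i$. Their proof treats identically distributed Bernoulli blocks, for which $I=J=B$. For other arms $I$ can be far larger than $B$. In contrast, $J$ always stays close to $B$.

**Theorem 2.** *Every arm satisfies $J\ge B$. If $\alpha q\ge2$, every arm also satisfies*
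$$J\ \le\ B+\ln\alpha+\frac2q+36 .$$

The first inequality gives $\mathcal C_\alpha\le\sum_i\alpha/(2\Delta_i)$. The leading coefficient proved for `TP-UCB-FR` is $\sum_i8\alpha/\Delta_i$ in these units. Its improvement by a factor $\alpha$ over `Delayed-UCB1` is therefore available without partial feedback.

The second inequality says that delayed feedback can achieve little more. If $p$ and the ratios $\mu_i/\alpha$ are fixed, then, uniformly over all block laws,
$$\mathcal C_\alpha=\Big(1-O\Big(\frac{\ln\alpha}{\alpha}\Big)\Big)\sum_{i:\Delta_i>0}\frac{\Delta_i}{\alpha\,\mathrm{kl}(\mu_i/\alpha,p)}.$$
The reason is that an alternative need not resemble the true arm block by block. A single block can reproduce the *fractional part* of $R$ exactly. The other $\alpha-1$ blocks can be coins, which only have to imitate the integer part.

A logarithmic correction to $B$ is necessary, and it determines the largest gain.

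**Theorem 3.** *Every arm satisfies*
$$J\ \ge\ B+\frac12\ln\frac{x}{1+B}-5\qquad\text{and}\qquad J\ \ge\ \frac{x}{200(1+x)}.$$
*Consequently,*
$$J\ \ge\ c\Big(\ln(1+x)+\frac{\Delta^2}{\alpha}\Big).\tag{1}$$

## 4 The Gain from Partial Feedback

With partial feedback, an alternative must imitate each block separately. The resulting divergence has the familiar Bernstein form.

**Lemma 1.** *Every arm satisfies $x/4\le I\le\min\{\Delta,3x\}/q$.*

### 4.1 The Largest Gain

Our main result is the following.

**Theorem 4.**

*(a) As $v=\alpha pq\to\infty$, uniformly in $\alpha$ and $p$,*
$$G_\alpha(p)=\frac{1+o(1)}{q}\sqrt{\frac{2v}{\ln v}}.$$
*In particular, $G_\alpha(p)\sim\sqrt{2p\alpha/(q\ln\alpha)}$ for fixed $p$.*

*(b) For all $\alpha\ge1$ and $p\in(0,1)$,*
$$G_\alpha(p)\asymp\min\Big\{\alpha,\ \frac1q\sqrt{\frac{2+v}{\ln(2+v)}}\Big\}.$$

*(c) We always have $G_\alpha(p)\le\alpha$, with equality when $q<1/\alpha$.*

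A gain of order $\alpha$ thus requires the best arm to be within a bounded number of blocks of the maximum reward. The arm that attains (a) has about $\sqrt v$ fair-coin blocks, constant remaining blocks, and gap $\sqrt{(v\ln v)/2}$.

### 4.2 The Gain on a Given Arm

**Theorem 5.** *Every arm satisfies*
$$J\le C_p\Big(\ln(2+\Delta)+\frac{\Delta^2}{\alpha}\Big).\tag{2}$$
*With $\Gamma:=1+\dfrac{\min\{\Delta^2,\alpha\}}{\sigma^2+\Delta}$, its gain satisfies*
$$\frac{c_p\,\Gamma}{\ln(2+\Delta)}\ \le\ \frac IJ\ \le\ C_p\,\Gamma .$$
*If $\alpha\ge2$ and $\Delta^2\ge\alpha\ln\alpha$, then $I/J\asymp_p\alpha/(\sigma^2+\Delta)$.*

For fixed $p$, a large gain requires $\max\{1,\sigma\}\ll\Delta\ll\alpha$ and $\sigma^2\ll\alpha$. Up to the logarithm, these conditions are also sufficient.

When $\max\{1,\sigma^2\}\le\Delta\le\sqrt\alpha$, Lemma 1 together with (1) and (2) gives $I\asymp_p\Delta$ and $J\asymp_p\ln(2+\Delta)$. In this range a pull is exponentially more informative with partial feedback.

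### 4.3 Intermediate Feedback Periods

**Theorem 6.** *For every $\alpha$ and every divisor $b$ of $\alpha$,*
$$\sup_{\nu:\ \mu(\nu)<\alpha p}\frac{I(\nu)}{I_b(\nu)}\ \asymp_p\ \sqrt{\frac{b}{\ln(1+b)}}.$$

Staying within a constant factor of the partial-feedback regret on all instances therefore takes order $\alpha$ equally spaced reports per pull.

## 5 Worked Settings

The following settings are evaluated analytically.

**Setting #1.** Let $\alpha=100$ and $p=1/2$, and let every block equal $0.4$. Inequality (9) of Appendix B gives $I\ge100\ln1.2>18.2$. The alternative made of 100 fair coins gives $J\le-\ln\big(\binom{100}{40}2^{-100}\big)<4.53$. The gain already exceeds $4$.

**Setting #2.** Let the blocks be i.i.d. with a fixed law $\rho$ of mean $u<p$. The learner is not told that they are identically distributed. Convexity of KL gives $I=\alpha\,\mathcal K(\rho,p)$, where $\mathcal K(\rho,p)$ is the smallest divergence from $\rho$ to a law on $[0,1]$ with mean at least $p$. By Theorem 2, the gain tends to $\mathcal K(\rho,p)/\mathrm{kl}(u,p)$ as $\alpha\to\infty$.

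The first experiment of Romano et al. uses uniform blocks. For these, with $p=1/2+\delta$, the test function and the linear reweighting in the proof of Lemma 1, taken with $\lambda=12\delta$, give $\mathcal K=6\delta^2+O(\delta^3)$. The limiting gain thus tends to $3$ as $\delta\to0$.

**Setting #3.** Let each block have a Beta law whose two parameters sum to at least $\alpha$, as in Setting #2.1 of Romano et al. Then $\sigma^2\le1/4$. For $\Delta=\sqrt{\alpha\ln\alpha}$, Theorem 5 gives a gain of order $\sqrt{\alpha/\ln\alpha}$. The largest order is therefore also attained by blocks with densities.

## 6 Conclusion and Future Works

We separated the benefit of knowing that rewards are $\alpha$-smooth from the benefit of observing their parts. The knowledge alone yields the previously known factor $\alpha$. The observations yield a further factor, whose largest value is asymptotic to $\sqrt{2p\alpha/((1-p)\ln\alpha)}$.

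Our results concern the coefficient of $\ln T$, with $T\to\infty$ taken first, and the policy of Theorem 1 is not designed to be computationally efficient. It remains open how large $T$ must be before the separation appears, and how the answer changes for blocks of unequal ranges.

## References

- A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 2013.
- R. Combes, M. S. Talebi, A. Proutière and M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- Y. Du, A. Winnicki, G. Dalal, S. Mannor and R. Srikant. Reinforcement learning with segment feedback. *ICML*, 2025.
- E. Esposito, S. Masoudian, H. Qiu, D. van der Hoeven, N. Cesa-Bianchi and Y. Seldin. Delayed bandits: When do intermediate observations help? *ICML*, 2023.
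- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. arXiv:2004.11197, 2020.
- P. Perrault, D. Belomestny, P. Ménard, É. Moulines, A. Naumov, D. Tiapkin and M. Valko. A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621, 2024.
- A. Ram and A. Ramdas. Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218, 2026.
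- G. Romano, A. Agostini, F. Trovò, N. Gatti and M. Restelli. Multi-armed bandit problem with temporally-partitioned rewards: When partial feedback counts. *IJCAI*, 2022. arXiv:2206.00586.
- I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.*, 2010.
- M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 1995.
- R. van den Broek, R. Litjens, T. Sagis, L. Siecker, N. Verbeeke and P. Gajane. Multi-armed bandits with generalized temporally-partitioned rewards. arXiv:2303.00620, 2023.
- K. Zhang, T. Baldwin-McDonald, K. Ciosek, L. Maystre and D. Russo. Impatient bandits: Optimizing for the long-term without delay. *JMLR*, 2026.

## Appendix A: The Optimal Policy for Each Feedback Period

We use the Donsker–Varadhan formula. For every bounded measurable $g$,
$$\mathrm{KL}(P,Q)\ge\mathbb E_Pg-\ln\mathbb E_Qe^g.\tag{DV}$$
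On a compact metric space, the supremum of the right side over continuous $g$ equals $\mathrm{KL}(P,Q)$.

Fix a sequence $g_1,g_2,\dots$ that is dense, in the supremum norm, in the continuous functions on $[0,b]^{\alpha/b}$. Let $\beta_t=\ln t+2\ln\ln(t+2)$.

**Algorithm 1.** At each round $t$:

1. For each arm $i$, let $Y_1,\dots,Y_n$, with $n=n_i(t)$, be the observations from its pulls up to round $t-\tau_{\max}$.
2. Let $\mathcal S_i(t)$ be the set of all $\nu'$ such that
$$\sum_{l\le n}g_j(Y_l)-n\ln\mathbb E_{\nu'}e^{g_j(Y)}\le\beta_t+j\qquad\text{for all }j\ge1.$$
3. Pull the first arm that maximizes the index $\max\{\mu(\nu'):\nu'\in\mathcal S_i(t)\}$, with $\max\emptyset=-\infty$.

The set of $\alpha$-tuples of laws on $[0,1]$ is weakly compact, and $\mathcal S_i(t)$ is closed in it. Hence the maximum is attained whenever the set is nonempty.

### Proof of Theorem 1

**Upper bound.** For an optimal arm $\nu^*$ and each $j$, the exponential of the statistic in step 2, evaluated at $\nu'=\nu^*$, is a mean-one martingale in $n$. By Ville's inequality, the index of this arm is below $\mu^*$ at round $t$ with probability at most $\sum_je^{-\beta_t-j}\le e^{-\beta_t}$. These probabilities are summable in $t$.

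Let $\nu=\nu^i$ be suboptimal. We have $I_b(\nu)>0$, by Pinsker's inequality and the gap between the means. Fix $0<\varepsilon<\kappa<I_b(\nu)$. By (DV), each alternative $\nu'$ satisfies
$$\mathbb E_\nu g_j-\ln\mathbb E_{\nu'}e^{g_j}>\kappa$$
for some $j$. This condition is open in $\nu'$, and the alternatives form a compact set. So finitely many indices $j\le M$ suffice.

Let $n_0$ be the last $n$ at which the empirical mean of some $g_j$, $j\le M$, is below $\mathbb E_\nu g_j-\varepsilon$, with $n_0=0$ if this never happens. Hoeffding's inequality gives $\mathbb En_0<\infty$.

Put $\ell=(\beta_T+M)/(\kappa-\varepsilon)$. If $t\le T$ and $n_i(t)>n_0+\ell$, then $\mathcal S_i(t)$ contains no alternative, so the index of arm $i$ is below $\mu^*$. At most $\tau_{\max}-1$ earlier pulls are incomplete at any round. Therefore
$$\mathbb EN_i(T)\le\ell+\mathbb En_0+\tau_{\max}+\sum_te^{-\beta_t}.$$
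Divide by $\ln T$ and let $T\to\infty$, then let $\varepsilon\downarrow0$ and $\kappa\uparrow I_b(\nu)$. The argument also applies when $\mu^*=\alpha$, so the policy is uniformly efficient.

**Lower bound.** Revealing observations immediately can only help the learner. Replace arm $i$ by some $\nu'$ with $\mu(\nu')>\mu^*$, and write $\mathbb E'$ for expectations in the new instance. The standard change-of-measure inequality [Garivier et al., 2019] states that
$$\mathbb EN_i(T)\cdot\mathrm{KL}\big(\mathrm{Law}_{\nu^i}(Y),\mathrm{Law}_{\nu'}(Y)\big)\ge\mathrm{kl}\Big(\frac{\mathbb EN_i(T)}T,\frac{\mathbb E'N_i(T)}T\Big).$$
Uniform efficiency makes the right side at least $(1-o(1))\ln T$.

Requiring $\mu(\nu')>\mu^*$ does not change the infimum that defines $I_b$. Indeed, replacing each $\nu'_k$ of an alternative by $(1-\varepsilon)\nu'_k+\varepsilon\delta_1$ makes its mean exceed $\mu^*$, and adds at most $-\alpha\ln(1-\varepsilon)$ to the divergence.

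Finally, let $b=1$ and suppose that the per-round rewards are visible. In the alternative, generate them from the blocks with the same conditional law as in the true arm. On the null set where that law is unspecified, set $X_j=\overline X_jZ_k$ for $j$ in block $k$. The divergence between the per-round vectors then equals the divergence between the block vectors. ∎

## Appendix B: Omitted Proofs

Throughout, $P$ and $Q$ denote the laws of $R$ under $\nu$ and under an alternative $\nu'$.

### B.1 Standard Facts

We use $\mathrm{kl}(a,u)\le(a-u)^2/(u(1-u))$ and, for $0\le a\le a'<n$,
$$n\,\mathrm{kl}\Big(\frac an,\frac{a'}n\Big)=\int_a^{a'}(z-a)\Big(\frac1z+\frac1{n-z}\Big)dz.\tag{3}$$
The function $z(\alpha-z)/\alpha$ is 1-Lipschitz on $[0,\alpha]$, is at most $\alpha/4$, and equals $v$ at $\mu^*$. Hence
$$\max\Big\{\frac{2\Delta^2}\alpha,\frac{\Delta^2}{2(v+\Delta)}\Big\}\le B\le\frac{\Delta^2}v,\qquad\text{and}\qquad B\le\frac{\Delta^2}{2(v-\Delta)}\ \text{ if }\Delta<v.\tag{4}$$

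The usual estimate of binomial coefficients [Cover and Thomas, 2006, Lemma 17.5.1] gives, for $0\le j\le n$ and $0<\theta<1$,
$$-\ln\mathbb P(\mathrm{Bin}(n,\theta)=j)\le n\,\mathrm{kl}(j/n,\theta)+\tfrac12\ln\big(1+8\min\{j,n-j\}\big).\tag{5}$$

Let $S$ be a sum of independent $[0,1]$-valued variables with variance $s^2$. Expanding the fourth power gives $\mathbb E(S-\mathbb ES)^4\le3s^4+s^2$. If $s>0$, the Berry–Esseen theorem [Shevtsova, 2010] bounds the Kolmogorov distance between $S$ and the matching normal law by $0.56/s$. So, for every interval $A$ of length $L\ge1$,
$$\mathbb P(S\in A)\le 2L/s.\tag{6}$$

### B.2 Proof of Lemma 1

Let $m_k$ and $\sigma_k^2$ be the mean and variance of $\nu_k$. We use $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$.

**Lower bound.** Let $\nu'$ be an alternative with block means $m_k'=m_k+d_k$. For $0\le\lambda\le1/2$, apply (DV) to $g(z)=\ln(1-\lambda(z-m_k'))$. This gives
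$$\mathrm{KL}(\nu_k,\nu'_k)\ge\lambda d_k-\lambda^2(\sigma_k^2+d_k^2).$$
Sum over the blocks with $d_k>0$, for which $d_k^2\le d_k$. Let $D\ge\Delta$ be the sum of these $d_k$, and take $\lambda=D/(2(\sigma^2+D))$. The result is at least $D^2/(4(\sigma^2+D))\ge x/4$.

**Upper bound.** Take $\nu'_k=(1-\theta)\nu_k+\theta\delta_1$ with $1-\theta=\alpha q/(\alpha q+\Delta)$. This arm has mean $\mu^*$, so $I\le-\alpha\ln(1-\theta)\le\Delta/q$.

If $\sigma^2\le2\Delta$, then $\Delta\le3x$ and we are done. Otherwise put $\lambda=\Delta/\sigma^2\le1/2$ and $d\nu'_k=(1+\lambda(z-m_k))\,d\nu_k$. This arm has mean $\mu^*$, so $I\le\lambda^2\sigma^2=\Delta^2/\sigma^2\le3x/2$. ∎

### B.3 Proof of Theorem 2

**Lower bound.** For $\lambda\ge0$, convexity and the AM–GM inequality give Hoeffding's bound $\mathbb E_Qe^{-\lambda R}\le(q+pe^{-\lambda})^\alpha$. By (DV),
$$\mathrm{KL}(P,Q)\ge\sup_{\lambda\ge0}\big\{-\lambda\mu-\alpha\ln(q+pe^{-\lambda})\big\}=B.$$

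**Upper bound, first step: splitting the total.** Put $n=\alpha-1$ and
$$N=\min\{\lfloor R\rfloor,n\},\qquad F=R-N\in[0,1],\qquad f=\mathbb EF\le\min\{1,\mu\}.$$
Let $N'$ be any sum of $n$ independent Bernoulli variables with $\mathbb EN'\ge\mathbb EN+\Delta$, and let $\pi$ be its mass function. These $n$ variables, together with an independent copy of $F$, are the blocks of an alternative.

Data processing under the addition map gives
$$J\le\mathrm{KL}\big(\mathrm{Law}(N,F),\ \pi\otimes\mathrm{Law}(F)\big)=\mathbb E[-\ln\pi(N)]-H(N\mid F),\tag{7}$$
where $H(N\mid F)\ge0$ is the conditional Shannon entropy.

**Second step: a binomial integer part.** Assume $\alpha q\ge2$, so that $\alpha\ge3$. Take $N'\sim\mathrm{Bin}(n,\theta)$ with $\theta=(\mu^*-f)/n\in(0,1)$. Since $N\le R$ and $n-N\le\alpha-R$, inequality (5) and Jensen's inequality give
$$\mathbb E[-\ln\pi(N)]\le\mathbb E[n\,\mathrm{kl}(N/n,\theta)]+\tfrac12\ln\big(1+8\min\{\mu,\alpha-\mu\}\big).$$
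For every $u\in(0,1)$, the function $\mathrm{kl}(\cdot,\theta)-\mathrm{kl}(\cdot,u)$ is affine. Therefore
$$\mathbb E[n\,\mathrm{kl}(N/n,\theta)]\le n\,\mathrm{kl}\Big(\frac{\mu-f}n,\theta\Big)+\frac{\mathbb E(N-nu)^2}{nu(1-u)}.$$

Choose $u=(\mu+1)/(\alpha+2)$. Then $nu-\mu\in[-2,1]$, so $|N-nu|\le|R-\mu|+2$ and $\mathbb E(N-nu)^2\le8(\sigma^2+1)$. Since $\sigma^2\le\mu(\alpha-\mu)/\alpha$,
$$nu(1-u)=\frac{(\alpha-1)\big(\mu(\alpha-\mu)+\alpha+1\big)}{(\alpha+2)^2}\ge\frac6{25}(\sigma^2+1).$$
The last fraction in the preceding display is thus at most $34$.

**Third step: the cost of the reserved block.** By (3),
$$n\,\mathrm{kl}\Big(\frac{\mu-f}n,\theta\Big)-B=\int_\mu^{\mu^*}\Big[\frac{(z-\mu)f}{z(z-f)}+\frac{(z-\mu)(1-f)}{(\alpha-z)(\alpha-z-1+f)}\Big]dz .$$
The first term of the integrand is at most $f/z$, because $f\le\mu$. The second is at most $2\Delta/(\alpha-z)^2$, because $\alpha-z\ge2$. Integrating and collecting all terms,
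$$J\le B+\tfrac12\ln\big(1+8\min\{\mu,\alpha-\mu\}\big)+f\ln\frac{\mu^*}\mu+\frac{2\Delta}{\alpha q}+34-H(N\mid F),\tag{8}$$
where $f\ln(\mu^*/\mu)$ is read as $0$ if $\mu=0$.

If $\mu\ge1$, the two logarithmic terms sum to at most $\frac12\ln(9\mu)+\ln(\alpha/\mu)\le\ln\alpha+\ln3$. If $\mu<1$, they sum to at most $\ln3+\mu\ln(\alpha/\mu)\le\ln\alpha+\ln3+1/e$. Since $\Delta\le\alpha$, the theorem follows. ∎

### B.4 Proof of Theorem 3

Fix an alternative with $\mathrm{KL}(P,Q)<\infty$.

**First inequality.** For $x<1$ it follows from $J\ge B$. Assume $x\ge1$. Then $\Delta\ge x\ge1$, so $L:=\sqrt{\sigma^2+\Delta}\ge1$.

*First step: tilting.* Let $a$ be the smallest point of the support of $Q$. Since $P\ll Q$, we have $\mu\ge a$.

Suppose $\mu>a$. Choose $\lambda>0$ so that the arm $\tilde\nu$ defined by $d\tilde\nu_k\propto e^{-\lambda z}d\nu'_k$ has mean $\mu$. Let $\tilde Q$ be the law of its total. The function $\ln(d\tilde Q/dQ)$ is affine, and $P$ and $\tilde Q$ have the same mean. This gives the Pythagorean identity
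$$\mathrm{KL}(P,Q)=\mathrm{KL}(P,\tilde Q)+\Lambda,\qquad\Lambda:=\sum_k\mathrm{KL}(\tilde\nu_k,\nu'_k).$$
If $\mu=a$, then $P=\delta_a$. The same identity then holds with $\tilde\nu_k$ equal to the point mass at the smallest point of the support of $\nu'_k$.

Let $s^2$ be the variance of $\tilde Q$. The arm $\tilde\nu$ has gap $\Delta$, and $\Lambda\ge I(\tilde\nu)$. Applying Theorem 2 and Lemma 1 *to the arm $\tilde\nu$*, we obtain
$$\Lambda\ge B\qquad\text{and}\qquad s^2+\Delta\ge\frac{\Delta^2}{4\Lambda}.$$

*Second step: anti-concentration.* Let $g(r)=-|r-\mu|/L$, so that $\mathbb E_Pg\ge-1$. If $s>0$, (6) gives
$$\mathbb E_{\tilde Q}e^g\le\sum_{j\ge0}e^{-j}\,\frac{4L}s\le\frac{e^2L}s.$$
By (DV), $\mathrm{KL}(P,\tilde Q)\ge\ln(s/L)-3$, and this is trivial for $s=0$. Since $\Delta\le L^2$,
$$\frac12\ln\frac x{4\Lambda}\le\frac12\ln\frac{s^2+\Delta}{L^2}\le\frac{\ln2}2+\max\Big\{0,\ln\frac sL\Big\}\le\frac{\ln2}2+3+\mathrm{KL}(P,\tilde Q).$$
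Hence $\mathrm{KL}(P,Q)\ge\Lambda+\frac12\ln\frac x{1+\Lambda}-5$. The right side increases with $\Lambda$, and $\Lambda\ge B$.

**Second inequality.** The Cauchy–Schwarz inequality gives, for bounded $g$,
$$\mathrm{KL}(P,Q)\ge\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\ge\frac{(\mathbb E_Qg-\mathbb E_Pg)^2}{2(\mathbb E_Pg^2+\mathbb E_Qg^2)}.$$
Put $W=R-\mu$ and $M=\mathbb E_QW^2$. If $M\le2(\sigma^2+\Delta)$, the choice $g=W$ gives $\mathrm{KL}(P,Q)\ge x/6$.

Otherwise, $\mathbb E_PW^2\le M/2$ and $M\ge\Delta\ge x$. The fourth-moment bound of Section B.1 gives $\mathbb E_PW^4\le M^2+M$. Combined with $(y+z)^4\le8(y^4+z^4)$, it also gives $\mathbb E_QW^4\le24(M^2+M)$. The choice $g=W^2$ yields
$$\mathrm{KL}(P,Q)\ge\frac{M^2/4}{50(M^2+M)}\ge\frac x{200(1+x)}.$$

**Inequality (1).** The first inequality implies $J\ge\frac12\ln x-5$. Use this for $x\ge e^{20}$ and the second inequality for $x\le e^{20}$, to get $J\ge c\ln(1+x)$. Average with $J\ge B\ge2\Delta^2/\alpha$. ∎

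### B.5 Proof of Theorem 4

We start with a bound for constant blocks. If $n$ of the blocks of $\nu$ equal the constant $1-d/n$, where $0<d\le n$, then
$$I\ge n\ln\frac d{\alpha q}.\tag{9}$$
To see this, let $a_k=\mathbb E_{\nu'}[1-Z_k]$ for an alternative $\nu'$, so that $\sum_ka_k\le\alpha q$. For each of the $n$ constant blocks, Markov's inequality gives
$$\mathrm{KL}(\nu_k,\nu_k')=-\ln\nu'_k(\{1-d/n\})\ge\ln\frac{d}{na_k}.$$
Summing and applying Jensen's inequality proves (9).

**Part (a), upper bound.** Take any arm and put $y=qI$. By Lemma 1, $y\le\Delta$ and $y\le3x$. By (4),
$$B\ge B_0:=\frac{y^2}{2(v+y)}.$$
The second inequality of Theorem 3 and the bound $J\ge B$ give
$$\frac yJ\le\min\Big\{200(3+y),\ 2+\frac{2v}y\Big\}.\tag{10}$$
If $y\le\sqrt v/\ln v$ or $y\ge\sqrt v\ln v$, the right side is $O(\sqrt v/\ln v)=o(\sqrt{v/\ln v})$.

In the remaining range, we have uniformly
$$B_0=(1-o(1))\frac{y^2}{2v}\le\ln^2v,\qquad\ln y=\tfrac12\ln v+O(\ln\ln v).$$
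The first bound of Theorem 3 increases with $B$ and with $x$. Therefore
$$J\ge B_0+\frac12\ln\frac{y}{3(1+B_0)}-5\ge(1-o(1))\Big(\frac{y^2}{2v}+\frac{\ln v}4\Big)\ge(1-o(1))\,y\sqrt{\frac{\ln v}{2v}},$$
where the last step is the AM–GM inequality. This proves the upper bound.

**Part (a), lower bound.** Let
$$\Delta=\sqrt{(v\ln v)/2},\qquad r=\lceil\sqrt v\,\rceil,\qquad d=\alpha q+\Delta-r/2 .$$
Take $r$ fair-coin blocks and $\alpha-r$ blocks equal to $1-d/(\alpha-r)$. We have $r=o(\Delta)$, $\Delta=o(v)$ and $v\le\min\{\alpha p,\alpha q\}\le2v$. Hence $0<d\le\alpha-r$ for large $v$, so the arm is well defined, and its gap is $\Delta$. By (9),
$$I\ge(\alpha-r)\ln\Big(1+\frac{\Delta-r/2}{\alpha q}\Big)=(1-o(1))\frac\Delta q.$$

The total $R$ is a constant plus a $\mathrm{Bin}(r,1/2)$ variable, and $R<\alpha$. So $F$ is constant. Every atom of this binomial law has mass at most $r^{-1/2}$, which gives $H(N\mid F)\ge\frac14\ln v$.

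By (4), $B=(\frac14+o(1))\ln v$. The first logarithmic term in (8) is at most $\frac12\ln v+O(1)$, and the three terms after it are $O(1)$. Thus
$$J\le\Big(\frac14+\frac12-\frac14+o(1)\Big)\ln v .$$
It follows that
$$\frac IJ\ge(1-o(1))\frac{2\Delta}{q\ln v}=\frac{1-o(1)}{q}\sqrt{\frac{2v}{\ln v}}.$$

**Part (c).** Fix an alternative whose total has law $Q$. Draw $R\sim Q$, and then draw the blocks from their conditional law given $R$ under $\nu$. On the $P$-null set where that law is unspecified, split $R$ equally among the blocks.

Let $\nu''_k$ be the marginals of the resulting vector. Their means sum to at least $\mu^*$, so $\nu''$ is an alternative. Data processing gives $\mathrm{KL}(\nu_k,\nu''_k)\le\mathrm{KL}(P,Q)$ for every $k$. Hence $I\le\alpha J$.

Next let $d=\lfloor\alpha q\rfloor+1\le\alpha$, and let all blocks equal $1-d/\alpha$. By (9), $I\ge\alpha\ln(d/(\alpha q))$. Consider the alternative in which $\alpha-d$ blocks equal $1$, and the other $d$ are coins that equal $0$ with probability $\alpha q/d$. It gives $J\le d\ln(d/(\alpha q))$. Therefore
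$$G_\alpha(p)\ge\frac\alpha{\lfloor\alpha q\rfloor+1}\ge\frac12\min\Big\{\alpha,\frac1q\Big\}.\tag{11}$$
The middle expression equals $\alpha$ when $q<1/\alpha$.

**Part (b).** For $v$ above an absolute constant $v_0$, the second term of the minimum is at most $v/q\le\alpha$, and the claim follows from (a). For $v\le v_0$, the claimed order is $\min\{\alpha,1/q\}$. The lower bound is (11). The upper bound follows from (c) and from (10), which gives $qG_\alpha(p)\le\max\{800,\,2+2v_0\}$. ∎

### B.6 Proof of Theorem 5

Let $\alpha_0$ be a sufficiently large constant depending on $p$. If $\alpha\le\alpha_0$ or $\Delta\le\max\{1,\sigma\}$, then Lemma 1 gives $J\le I\le\max\{\alpha_0,3\}/q$, which implies (2). If $\alpha>\alpha_0$ and $\Delta\ge\alpha^{1/4}$, then (2) follows from Theorem 2 and (4).

It remains to treat $\alpha>\alpha_0$ and $\max\{1,\sigma\}<\Delta<\alpha^{1/4}$. We use (7) with an integer part whose variance is of order $\Delta^2$. Put
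$$n_1=\lfloor\mathbb EN\rfloor,\qquad n_2=\alpha-1-n_1,\qquad V=\lceil\Delta^2\rceil .$$
Let $U_1,U_2$ be independent binomial variables with $n_1,n_2$ trials and means $V$ and $V+\Delta+1$, respectively. Both $n_1$ and $n_2$ are of order $\alpha$, while the means are $O(\sqrt\alpha)$. For large $\alpha_0$, both success probabilities are therefore at most $1/2$, and both variances are at least $V/2$.

The variable $N'=n_1-U_1+U_2$ is a sum of $\alpha-1$ independent coins, and its mean is at least $\mathbb EN+\Delta$.

For an integer $d\in[-n_1,n_2]$, choose $u_1,u_2$ with $u_2-u_1=d$ and $\max\{u_1,u_2\}=\max\{V,|d|\}$. Then $0\le u_i\le n_i$ and $|u_i-V|\le|d|$. We have $\pi(n_1+d)\ge\mathbb P(U_1=u_1)\,\mathbb P(U_2=u_2)$. By (5) and the quadratic bound on $\mathrm{kl}$,
$$-\ln\pi(n_1+d)\le\frac{4(|d|+2\Delta)^2}V+\ln(1+8V+8|d|).$$
Substitute $d=N-n_1$. Since $|d|\le|R-\mu|+2$, we have $(\mathbb Ed^2)^{1/2}\le3\Delta$. Now (7) gives
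$$J\le100+\ln(1+16\Delta^2+24\Delta),$$
which proves (2).

For the upper bound on the gain, combine Lemma 1, inequality (1) and $\ln(1+x)\ge x/(1+x)$:
$$\frac IJ\le C_p\min\Big\{1+x,\frac\alpha{\sigma^2+\Delta}\Big\}\le C_p\Gamma.$$
For the lower bound, Lemma 1 and (2) give
$$\frac IJ\ge\frac{c_p\,x}{\ln(2+\Delta)\max\{1,\Delta^2/\alpha\}}=\frac{c_p(\Gamma-1)}{\ln(2+\Delta)},$$
and we also have $I/J\ge1$.

Finally, if $\alpha\ge2$ and $\Delta^2\ge\alpha\ln\alpha$, then $\ln(2+\Delta)\le2\ln\alpha\le2\Delta^2/\alpha$. So $J\asymp_p\Delta^2/\alpha$, while $I\asymp_px$. ∎

### B.7 Proof of Theorem 6

**Lower bound.** Let $\rho$ be an arm with $b$ blocks and mean below $bp$. Let $\nu$ consist of $r=\alpha/b$ independent copies of $\rho$. Below, $I(\rho)$ and $J(\rho)$ refer to $b$ blocks and optimal mean $bp$.

Using the same alternative in every group gives $I_b(\nu)\le rJ(\rho)$. Given any alternative to $\nu$, average its block laws over the $r$ groups, position by position. This produces an alternative to $\rho$, so convexity of KL gives $I(\nu)\ge rI(\rho)$. The supremum is therefore at least $G_b(p)$, and Theorem 4(b) applies.

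**Upper bound.** Let $x_0=\sqrt{b\ln(1+b)}$. For $0\le z\le x_0$, concavity gives $\ln(1+z)\ge z\ln(1+x_0)/x_0$. For $z\ge x_0$, we have $z^2/b\ge zx_0/b$. Hence
$$\ln(1+z)+\frac{z^2}b\ge c\,z\sqrt{\frac{\ln(1+b)}b}\qquad\text{for all }z\ge0.\tag{12}$$

Fix an arm and an alternative. Let $s_j^2$ be the true variance of the $j$-th group sum, and let $d_j$ be the increase of its mean under the alternative. For $d_j>0$, put $x_j=d_j^2/(s_j^2+d_j)\le d_j$.

Apply (1) to group $j$, viewed as an arm with $b$ blocks and gap $d_j$, and then apply (12). The divergence between the two laws of its sum is at least $c\,x_j\sqrt{\ln(1+b)/b}$. If the alternative group mean equals $b$, this divergence is infinite and the bound still holds.

The divergences of the groups add. With $D=\sum_{j:d_j>0}d_j\ge\Delta$, the Cauchy–Schwarz inequality gives
$$\sum_{j:d_j>0}x_j\ge\frac{D^2}{\sigma^2+D}\ge x.$$
Thus $I_b\ge c\,x\sqrt{\ln(1+b)/b}$. Since $I\le3x/q$ by Lemma 1, the proof is complete. ∎
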